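# Learning Smooth Populations of Parameters from Rounded Proportions with Unreported Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

For estimating an $s$-smooth binomial mixing density at a point from $n$ units, the best bound of Lee, Baćak and Kennedy (2025) gives the rate $n^{-s/(2s+1)}+\tilde t^{-s/(s+1)}$, where $\tilde t$ is the harmonic mean of the trial counts. We show that, for every $s>1$, this rate is minimax up to a logarithm when the trial counts are unreported and the empirical proportions are rounded to a decimal grid with spacing of order $1/\tilde t$. Coarser grids add only the usual discretization error. The lower bound rests on an exact confounding: after rounding, a uniform population with heterogeneous trials produces the same data distribution as an oscillating population with homogeneous trials. We construct the trial distribution using Dirichlet $L$-functions. When every trial count is at least $T$, reporting either the trial counts or the exact proportions improves the second term to $T^{-s/2}$, in the latter case up to a power of $\log\log T$. Under the same condition and for $1<s\le2$, we determine the minimax rate up to logarithms for any number $d\ge2$ of decimals.

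## 1 Introduction

In a binomial mixture, unit $i$ has a latent success probability $Q_i$ and records $X_i$ successes in $t_i$ trials. The aim is to recover the distribution of the $Q_i$. Tian et al. (2017) and Vinayak et al. (2019) study this problem under Wasserstein loss, and Ye and Bickel (2021) analyze histograms of the proportions $X_i/t_i$.

Lee, Baćak and Kennedy (2025) treat $s$-smooth mixing densities and unequal trial counts. For $s\ge2$, their centered kernel density estimator (KDE) with bandwidth $h$ has variance $O(1/(nh))$ and bias $O(h^s+1/(h\tilde t))$. It therefore performs as well as if the $Q_i$ were observed once $\tilde t\gtrsim n^{(s+1)/(2s+1)}$. Lee and Kennedy (2026) subsequently found the minimax rate when all pairs $(X_i,t_i)$ are observed. Their orthogonal series estimator needs only about $n^{2/(2s+1)}$ trials per unit. In that experiment, then, the term $1/(h\tilde t)$ is avoidable.

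Kernel estimators, however, use much less information. The basic KDE depends only on the proportions, and centering moves each proportion by less than $1/t_i$. As we verify below, the same bias bound is available from proportions rounded to about $\log_{10}\tilde t$ decimals, as in a table of percentages published without denominators. We ask whether any estimator can do better with such data.

Our main result is that, for $s>1$, none can improve the rate by more than a logarithmic factor. Rounding makes the lattice $\{x/t_i\}$ interfere with the decimal grid. We show that a suitable mixture of trial counts turns this interference into a smooth wave that no amount of data can distinguish from a feature of the mixing density. This gives a lower bound of order $(\tilde t\log\tilde t)^{-s/(s+1)}$, which is polynomially larger than the trial-count term in the bounds of Lee and Kennedy (2026).

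We also show that, when all trial counts are large, the loss requires both rounding and missing denominators. In particular, the reduced denominators of exact proportions carry enough information to correct the KDE without knowing any $t_i$.

Spikes in histograms of ratios of integers are well documented (Johnston et al., 1995; Trifonov et al., 2011). A visible spike, however, can be recognized as an artifact, so a lower bound requires all spikes to cancel. We achieve this with a finite version of Davenport's (1937) expansion of the sine in sawtooth functions. The link between finite sawtooth matrices and $L$-functions is classical (Carlitz and Olson, 1955). The coefficient bound we need follows from a prime number theorem of Thorner and Zaman (2024).

### 1.1 Setup & Notation

Let $Q_1,\dots,Q_n$ be i.i.d. with density $p$ on $[0,1]$, and let $X_i\mid Q_i\sim\mathrm{Bin}(t_i,Q_i)$ independently. The positive integers $t_i$ are fixed and, unless stated otherwise, unknown. Write $Z_i=X_i/t_i$ and $\tilde t=n/\sum_i t_i^{-1}$.

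Let $m=10^d$ with $d\ge2$. We observe $Y_i$, the multiple of $1/m$ nearest to $Z_i$, with ties resolved by any fixed deterministic rule. The set $\mathcal Z$ of *cell boundaries* consists of the odd multiples of $1/(2m)$ in $(0,1)$. In Theorem 3 only, we write $m=\infty$ for $Y_i=Z_i$.

Fix $s>1$, $L\ge2$ and $u\in(0,1)$, and let $k$ be the largest integer strictly below $s$. A function $f$ on $[0,1]$ is *$s$-smooth* if $|f^{(r)}|\le L$ for $0\le r\le k$ and $|f^{(k)}(q)-f^{(k)}(q')|\le L|q-q'|^{s-k}$. Let $\mathcal P$ be the class of $s$-smooth densities. For an integer $T\ge16$, define

$$
R_{\rm har}(n,T,m)=\inf_{\widehat p}\ \sup_{p\in\mathcal P}\ \sup_{t_1,\dots,t_n:\ \tilde t\ge T}\mathbb E|\widehat p-p(u)|,
$$

where $\widehat p$ ranges over functions of $Y_1,\dots,Y_n$. Define $R_{\min}(n,T,m)$ in the same way with the constraint $\min_i t_i\ge T$. Thus $R_{\min}\le R_{\rm har}$.

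Fix a kernel $K\in C^2(\mathbb R)$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k$. The KDE is

$$
\widehat p_h(u)=\frac1n\sum_{i=1}^nK_h(Y_i),\qquad K_h(y)=\frac1hK\Big(\frac{y-u}{h}\Big).\tag{1}
$$

The *sawtooth function* is $\psi(y)=y-\lfloor y\rfloor-1/2$ for $y\notin\mathbb Z$, with $\psi=0$ on $\mathbb Z$. It is odd and has period one. We write $\mu$ for the Möbius function and $\varphi$ for Euler's function. Constants in $\lesssim$ and $O(\cdot)$ depend only on $s,L,u,K$, and also on $\gamma$ in Section 3.

**Paper outline.** Section 2 states the lower bound and the upper bounds that complement it. Section 3 extends the result to density differences, and Section 4 lists what remains open. All proofs are in Appendix A.

## 2 Main Theoretical Results

### 2.1 Exact Confounding under Trial Heterogeneity

If $p$ is uniform and a unit has $v$ trials, its success count is uniform on $\{0,\dots,v\}$. Hence, for $z\in\mathcal Z$ with $vz\notin\mathbb Z$,

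$$
G_v(z):=\mathbb P(Y<z)=\frac{\lfloor vz\rfloor+1}{v+1}=z-\frac{\psi(z)+\psi(vz)}{v+1}.\tag{2}
$$

Averaging the last term over units gives an error of size $O(1/\tilde t)$. Differencing at scale $h$ turns it into $O(1/(h\tilde t))$. Our key lemma shows that the discontinuous functions in (2) can be combined into a function that is smooth on the grid, at a logarithmic cost.

**Lemma 1 (A sine from sawtooth functions).** *For $m=10^d$ with $d\ge2$, there are finitely many real numbers $c_r$, indexed by positive integers $r$ not divisible by $4$, such that*

$$
\sin(2\pi y)=\sum_rc_r\,\psi(ry)\quad\text{for all }y\in\tfrac1{2m}\mathbb Z,
\qquad \sum_r|c_r|\le C\log m,
$$

*where $C$ is an absolute constant.*

Davenport's identity on the real line has coefficients $-\mu(r)/(\pi r)$. These are not absolutely summable, so they cannot be realized as mixture weights. On the grid, the problem becomes one of inverting a convolution on $(\mathbb Z/2m\mathbb Z)^\times$ whose eigenvalues are values of $L$-functions at $1$. Large primes are nearly equidistributed in this group, and they affect the norm of the inverse only by a bounded factor.

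We now state the main construction.

**Theorem 1.** *Let $s>1$. There are constants $c,t_0>0$, depending only on $s$, with the following property. For every $m=10^d$ with $d\ge2$ and every odd multiple $t\ge t_0$ of $m$, there exist a density $p_1\in\mathcal P$ with $1/2\le p_1\le3/2$ and a probability distribution $w$ on the integers in $(t-m,t+m)$ such that*

$$
|p_1(u)-1|\ge c\big\{(t\log m)^{-s/(s+1)}+m^{-s}\big\},
$$

*and the rounded proportion $Y$ has exactly the same distribution in the following two models:*

1. *The mixing density is $p_1$ and the number of trials is $t$.*
2. *The mixing density is uniform and the number of trials is drawn from $w$, independently of $Q$.*

The required heterogeneity is mild. If $m=o(t)$, all trial counts are $t\{1+o(1)\}$. Neither model produces a tie, so the result does not depend on the rounding convention.

### 2.2 Minimax Bounds for Rounded Proportions

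For the upper bound, let $h$ be a multiple of $1/m$. Let $z_0$ be the first cell boundary at or above $u$, and put $z_l=z_0+lh$ for $l=0,\dots,k+1$. Lagrange interpolation gives unique weights $\omega_l$ with $\sum_l\omega_lP(z_l)=P'(u)$ for every polynomial $P$ of degree at most $k+1$. Define

$$
\check p_h(u)=\frac1n\sum_{i=1}^n\sum_{l=0}^{k+1}\omega_l\,\mathbf 1(Y_i<z_l).\tag{3}
$$

**Theorem 2.** *For $s>1$, all $n$ and $T$, and $m=10^d$ with $d\ge2$,*

$$
R_{\min}(n,T,m)\gtrsim n^{-\frac{s}{2s+1}}+m^{-s}+\{(T+m)\log m\}^{-\frac{s}{s+1}},
$$

$$
R_{\rm har}(n,T,m)\lesssim n^{-\frac{s}{2s+1}}+m^{-s}+T^{-\frac{s}{s+1}}.
$$

*When the upper bound is below a sufficiently small constant, it is attained by (3), and also by the KDE (1) if $m\gtrsim T$.*

For $m\lesssim T$, the two bounds differ only by the factor $(\log m)^{s/(s+1)}$ in the last term. For $m\asymp T$, the term $m^{-s}$ is negligible. The rate of Lee, Baćak and Kennedy (2025) is then minimax up to that factor, and the KDE attains it without centering.

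### 2.3 Faster Rates with More Information

We next restore the two missing pieces of information one at a time. This subsection assumes a lower bound on every trial count, rather than on the harmonic mean.

**Proposition 1 (Rounded proportions, reported trials).** *If the $t_i$ are known and $\min_it_i\ge T$, there is an estimator based on the pairs $(Y_i,t_i)$ whose risk over $\mathcal P$ is*

$$
O\big(n^{-s/(2s+1)}+m^{-s}+T^{-s/2}\big).
$$

**Theorem 3 (Exact proportions, unreported trials).** *For every $s>1$,*

$$
R_{\min}(n,T,\infty)\lesssim n^{-\frac{s}{2s+1}}+\Big(\frac{\log\log T}{T}\Big)^{s/2}.
$$

The estimator in Theorem 3 adds to $K_h(Z_i)$ a correction that depends on the denominator of $Z_i$ in lowest terms. That denominator is only a divisor of $t_i$. Möbius inversion lets us choose the corrections so that their sum over the divisors of $t$ removes the binomial bias for all $t\ge T$ simultaneously.

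The next result describes how the risk falls as decimals are added. Its lower bound uses the following consequence of Theorem 1 of Lee and Kennedy (2026). For all sufficiently large $n$, the minimax absolute error over $\mathcal P$ at $u$, given exact counts with $T$ known trials per unit, is

$$
\gtrsim(T\log n)^{-s/2}.\tag{4}
$$

Their Hölder ball is contained in $\mathcal P$, and each of their three regimes implies (4).

**Theorem 4.** *Let $\bar s=\min(s,2)$. For $m=10^d$ with $d\ge2$,*

$$
R_{\min}(n,T,m)\lesssim n^{-\frac{s}{2s+1}}+T^{-\bar s/2}+m^{-\frac{s}{s+1}}.\tag{5}
$$

*Suppose in addition that $1<s\le2$ or that $m\le T^{1+1/s}$. Then, for all sufficiently large $n$,*

$$
\frac{\rho}{\log(nm)}\lesssim R_{\min}(n,T,m)\lesssim\rho,
\qquad
\rho=n^{-\frac{s}{2s+1}}+T^{-s/2}+m^{-s}+(T+m)^{-\frac{s}{s+1}}.
$$

### 2.4 Oracle Minimax Estimation

The *oracle rate* $n^{-s/(2s+1)}$ is the minimax rate when the $Q_i$ are observed. The table gives the order of $T=\min_it_i$ needed to attain it. The necessary condition in the first three rows follows from Theorem 1 of Lee and Kennedy (2026).

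| Proportions | Trial counts | Necessary | Sufficient |
|---|---|---|---|
| exact | reported | $n^{2/(2s+1)}$ | $n^{2/(2s+1)}$ |
| rounded, $m\gtrsim n^{1/(2s+1)}$ | reported | $n^{2/(2s+1)}$ | $n^{2/(2s+1)}$ |
| exact | unreported | $n^{2/(2s+1)}$ | $n^{2/(2s+1)}\log\log n$ |
| rounded, $n^{1/(2s+1)}\lesssim m\lesssim T$ | unreported | $n^{(s+1)/(2s+1)}/\log n$ | $n^{(s+1)/(2s+1)}$ |

The last row also holds when $T$ is a lower bound on the harmonic mean. For such data, the condition $\tilde t\gtrsim n^{(s+1)/(2s+1)}$ of Lee, Baćak and Kennedy (2025) cannot be weakened by more than a logarithm. As $s\to\infty$, the exponent tends to zero in the first three rows and to $1/2$ in the last.

## 3 Smooth Density Difference

Consider two independent groups of $n$ units, with mixing densities $p_0,p_1\in\mathcal P$. Suppose that $\tau=p_1-p_0$ is $\gamma$-smooth for some $\gamma\ge s$. For $s\ge2$, Lee, Baćak and Kennedy (2025) bound the bias in estimating $\tau(u)$ by a multiple of $h^\gamma+1/(h\tilde t)$. The resulting rate is again nearly optimal for rounded proportions with $m\asymp\tilde t$.

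**Corollary 1.** *Suppose that only the group labels and the rounded proportions are observed, and that each group has harmonic mean trial count at least $T$. The minimax absolute error $R_\tau$ for $\tau(u)$ satisfies*

$$
n^{-\frac{\gamma}{2\gamma+1}}+m^{-\gamma}+\{(T+m)\log m\}^{-\frac{\gamma}{\gamma+1}}
\lesssim R_\tau\lesssim
n^{-\frac{\gamma}{2\gamma+1}}+m^{-\gamma}+T^{-\frac{\gamma}{\gamma+1}}.
$$

In particular, two groups with identical mixing densities can appear to differ by a smooth function solely because their unreported trial counts differ.

## 4 Conclusion

For $s>1$, the bias term $1/(h\tilde t)$ reflects a limit on identification when the trial counts are unreported and the proportions are rounded to a decimal grid no finer than order $1/\tilde t$. When all trial counts are large, publishing either the denominators or the exact fractions removes this limit.

Three questions remain open. We do not know the exact logarithmic factor in Theorem 2. For $s>2$ and finite $m\gg T^{1+1/s}$, our bounds can differ polynomially because of the term $1/T$ in (5). Finally, the faster rates of Section 2.3 are proved only under a lower bound on every trial count.

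## Appendix A. Proof of Main Results

Write $\Pi_r$ for the polynomials of degree at most $r$, and $\|f\|_I=\sup_I|f|$. In each upper bound we may assume that the chosen bandwidth is below any fixed positive constant. Otherwise the claimed bound is at least of constant order, and the zero estimator has risk at most $L$.

### A.1 Two Facts about Beta Variables

An $O(1/t)$ bound like the following appears, under more smoothness, in Proposition 7 of Ye and Bickel (2021).

**Lemma 2.** *Let $p\in\mathcal P$ have distribution function $F$, and consider a unit with $t$ trials. For each $z\in\mathcal Z$ there is an integer $x\in[tz-1,tz]\cap[0,t-1]$, not depending on $p$, such that*

$$
\mathbb P(Y<z)=\mathbb EF(B),\qquad B\sim\mathrm{Beta}(x+1,t-x).
$$

*Moreover, $|\mathbb EB-z|\le1/t$ and $|\mathbb P(Y<z)-F(z)|\le2L/t$.*

*Proof.* The event $\{Y<z\}$ equals $\{X\le x\}$ for such an $x$. Represent $X$ as the number of $t$ independent uniform variables that fall below $Q$. Then $X\le x$ exactly when their $(x+1)$st order statistic $B$ exceeds $Q$, up to a null event. This proves the identity.

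Since $\mathbb EB=(x+1)/(t+1)$, we have $|\mathbb EB-z|\le1/t$. Also $\mathrm{Var}(B)\le1/(4t)$. Using $|F'|,|F''|\le L$ gives $|\mathbb EF(B)-F(z)|\le L/t+L/(8t)$. ∎

**Lemma 3.** *Let $B$ be a beta variable whose parameters sum to at least $t\ge1$, and suppose $|\mathbb EB-z|\le1/t$. Then $\mathbb E|B-z|^r\le C_rt^{-r/2}$ for every $r>0$. If $t^{-1/2}\le h\le1$ and $I\ni z$ is an interval of length at least $h$, then*

$$
|\mathbb EP(B)-P(z)|\lesssim\frac{\|P\|_I}{h^2t}\qquad\text{for }P\in\Pi_{k+1}.
$$

*Proof.* A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/\{4(a+b+1)\}$ (Marchal and Arbel, 2017). This gives the moment bound.

Equivalence of norms on $\Pi_{k+1}$ gives $|P^{(r)}(z)|\lesssim h^{-r}\|P\|_I$. In the Taylor expansion at $z$, the linear term contributes $O(\|P\|_I/(ht))$. Each term of order $r\ge2$ contributes $O(\|P\|_I(h^2t)^{-r/2})$. ∎

### A.2 Proof of Lemma 1

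Put $N=2m$ and $U=(\mathbb Z/N\mathbb Z)^\times$. In this proof, $\ell$ denotes a prime, $\mathcal L(\cdot,\chi)$ denotes a Dirichlet $L$-function, and all constants are absolute. For $g\in U$, let $\vartheta_g(x)=\sum_{\ell\le x,\ \ell\equiv g}\log\ell$.

Corollary 1.4 and Remark 1.5 of Thorner and Zaman (2024) give, for $x\ge N^{12}$,

$$
\vartheta_g(x)=\frac{\lambda x}{\varphi(N)}\Big[1+O\Big(e^{-c\log x/\log N}+e^{-c(\log x)^{3/5}(\log\log x)^{-1/5}}\Big)\Big].
$$

Here $\lambda=1$, unless the $L$-function of a real nonprincipal character $\chi_1$ modulo $N$ has an exceptional zero $\beta_1\in(1/2,1)$. In that case $\lambda=1-\chi_1(g)x^{\beta_1-1}/\beta_1$.

Every real character modulo $N=2^{d+1}5^d$ comes from one of the finitely many characters modulo $40$. Hence $1-\beta_1$, if it is defined, is bounded below by a positive absolute constant. After decreasing $c$, we obtain

$$
\Big|\vartheta_g(x)-\frac{x}{\varphi(N)}\Big|\lesssim\frac{x}{\varphi(N)}\Big(e^{-c\log x/\log N}+e^{-c\sqrt{\log x}}\Big),
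\qquad x\ge M:=N^{12}.\tag{6}
$$

**Step 1: the logarithm of the convolution.** For $1<\sigma\le2$ and $g\in U$, define

$$
\nu_\sigma(g)=\sum_{\ell,\ r\ge1:\ \ell^r\equiv g}\frac1{r\ell^{r\sigma}}-\frac1{\varphi(N)}\int_M^\infty\frac{dx}{x^\sigma\log x}.
$$

For a function $\nu$ on $U$, write $\widehat\nu(\chi)=\sum_g\nu(g)\chi(g)$ and $\|\nu\|_1=\sum_g|\nu(g)|$. The integral does not depend on $g$. The Euler product therefore gives $\exp\widehat\nu_\sigma(\chi)=\mathcal L(\sigma,\chi)$ for every nonprincipal $\chi$.

The terms with $r\ge2$ contribute $O(1)$ to $\|\nu_\sigma\|_1$. By Mertens' theorem, the primes $\ell\le M$ contribute at most $\log\log N+O(1)$. What remains of $\nu_\sigma(g)$ is

$$
\int_M^\infty\frac{d\{\vartheta_g(x)-x/\varphi(N)\}}{x^\sigma\log x}.
$$

Integrate by parts, apply (6), and substitute $y=\log x$. Uniformly in $\sigma$, the absolute value of this remainder is

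$$
\lesssim\frac1{\varphi(N)}\Big\{1+\int_{12\log N}^\infty\big(e^{-cy/\log N}+e^{-c\sqrt y}\big)\frac{dy}{y}\Big\}\lesssim\frac1{\varphi(N)}.
$$

Summing over $g$ gives $\|\nu_\sigma\|_1\le\log\log N+O(1)$.

**Step 2: the inverse.** Let $a_\sigma=\sum_{r\ge0}(-\nu_\sigma)^{*r}/r!$, where $*$ is convolution on the group $U$. This function is real, and

$$
\|a_\sigma\|_1\le e^{\|\nu_\sigma\|_1}\lesssim\log N,\qquad
\widehat a_\sigma(\chi)\,\mathcal L(\sigma,\chi)=1
$$

for nonprincipal $\chi$. Take a subsequential limit as $\sigma\downarrow1$. We obtain a real function $a$ with $\|a\|_1\lesssim\log N$ and $\widehat a(\chi)\mathcal L(1,\chi)=1$ for every nonprincipal $\chi$.

**Step 3: the identity.** The Fourier series $\psi(y)=-\pi^{-1}\sum_{r\ge1}\sin(2\pi ry)/r$ converges at every $y$. Inclusion–exclusion gives

$$
S(y):=\sum_{r\ge1,\ \gcd(r,10)=1}\frac{\sin(2\pi ry)}r=-\pi\sum_{\delta\mid10}\frac{\mu(\delta)}\delta\,\psi(\delta y).
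$$

Fix $y\in N^{-1}\mathbb Z$. The function $g\mapsto\sin(2\pi gy)$ on $U$ is odd, so it equals $\sum_\chi b_\chi\chi(g)$ with only nonprincipal characters. Hence $S(gy)=\sum_\chi b_\chi\chi(g)\mathcal L(1,\chi)$, and

$$
\sum_{g\in U}a(g)S(gy)=\sum_\chi b_\chi=\sin(2\pi y).
$$

Represent each $g$ by an integer in $[1,N]$. The left side is a combination of the functions $\psi(\delta gy)$, with coefficients that do not depend on $y$ and have absolute sum $O(\log N)$. Since $g$ is odd and $\delta\mid10$, we have $4\nmid\delta g$. ∎

### A.3 Proof of Theorem 1

Throughout, $t$ is an odd multiple of $m$. For $z\in\mathcal Z$, the number $tz$ is then half an odd integer. Thus (2) gives $G_t(z)=z-\psi(z)/(t+1)$.

We first show that signed combinations of sawtooth functions can be produced with nonnegative mixture weights.

**Lemma 4.** *Let $H(z)=\sum_r\beta_r\psi(rz)$ be a finite sum over integers $r$ not divisible by $8$, with $b:=\sum_r|\beta_r|\le1/(4t)$. There is a probability distribution $w$ on the integers in $(t-m,t+m)$ such that $\sum_vw_vG_v=G_t+H$ on $\mathcal Z$.*

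*Proof.* The interval $(t-m,t+m)$ contains one representative of each nonzero residue modulo $2m$. Since $8\mid2m$, an integer $v$ with $8\nmid v$ has $vz\notin\mathbb Z$ for all $z\in\mathcal Z$. So (2) applies to such $v$.

For each $r$ with $\beta_r\ne0$, choose $v$ in the interval with $v\equiv-\operatorname{sign}(\beta_r)\,r\pmod{2m}$. Give it weight $(v+1)|\beta_r|$. Because $\psi$ is odd, (2) yields

$$
(v+1)|\beta_r|\{G_v(z)-G_t(z)\}=\beta_r\psi(rz)+|\beta_r|\frac{v-t}{t+1}\psi(z).
$$

These weights total at most $2tb$. The right sides sum to $H(z)+\eta\psi(z)$ for some $|\eta|\le b$.

To cancel the extra term, use $v_+=t+m-1\equiv-1$ and $v_-=t-m+1\equiv1$ modulo $2m$. On $\mathcal Z$,

$$
G_{v_+}-G_t=\frac{\psi}{t+1},\qquad
G_{v_-}-G_t=-\Big(\frac2{v_-+1}-\frac1{t+1}\Big)\psi.
$$

The quantity in parentheses is at least $1/(t+1)$. A weight of at most $(t+1)b$ on one of $v_+,v_-$ therefore cancels $\eta\psi$.

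The total weight used is at most $4tb\le1$. Put the remaining weight on $t$. ∎

Next we construct a perturbation of the mixing distribution whose effect on the rounded data is exactly a sine plus a linear term.

**Lemma 5.** *Let $t$ exceed a sufficiently large absolute constant, and let $j$ be an integer with $1\le j\le\sqrt t$. There are a smooth function $\Psi$ on $[0,1]$ and a number $\kappa\in[0,2\pi j/t]$ such that:*

1. *$\Psi(0)=\Psi(1)=0$, and $\|\Psi^{(r)}\|_\infty\le C_rj^r$ for every $r\ge1$.*
2. *For $z\in\mathcal Z$ and $B\sim\mathrm{Beta}(tz+\frac12,\,t(1-z)+\frac12)$, we have $\mathbb E\Psi(B)=\sin(2\pi jz)-\kappa\psi(z)$.*
3. *If $|\cos(2\pi ju)|\ge1/2$, then $|\Psi'(u)|\ge j$.*

*Proof.* Put $\theta=\pi j/t\le\pi/\sqrt t$, and define

$$
W(q)=\cos\theta-\mathrm i(2q-1)\sin\theta,\qquad
\Psi(q)=(-1)^j\operatorname{Im}\{W(q)^{-(t+1)}\}-(2q-1)\sin\theta.
$$

Since $W(0)=e^{\mathrm i\theta}$, $W(1)=e^{-\mathrm i\theta}$ and $(t+1)\theta=\pi j+\theta$, the function $\Psi$ vanishes at both endpoints. Also $e^{-\theta^2}\le\cos\theta\le|W|\le1$. The $r$th derivative of $W^{-(t+1)}$ therefore has modulus at most

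$$
(t+1)\cdots(t+r)(2\theta)^re^{(t+r+1)\theta^2}\le C_rj^r.
$$

The linear part of $\Psi$ has slope at most $2\theta$ in absolute value. This proves the first claim.

For the second claim we use a classical beta integral. If $B\sim\mathrm{Beta}(a,b)$ and $|\xi|<1$, then

$$
\mathbb E(1-\xi B)^{-(a+b)}=\sum_{r\ge0}\frac{(a+b)_r}{r!}\,\xi^r\,\frac{(a)_r}{(a+b)_r}=(1-\xi)^{-a},
$$

where $(a)_r$ is the rising factorial. In our case $a=tz+1/2$ and $a+b=t+1$ are integers. Take $\xi=1-e^{-2\mathrm i\theta}$, so that $|\xi|=2\sin\theta<1$ and $W(q)=e^{\mathrm i\theta}(1-\xi q)$. Then

$$
\mathbb E\,W(B)^{-(t+1)}=e^{\mathrm i\theta t(2z-1)}=(-1)^je^{2\pi\mathrm ijz}.
$$

Moreover, $\mathbb E(2B-1)=2t\psi(z)/(t+1)$. The second claim follows with $\kappa=2t\sin\theta/(t+1)$.

For the third claim, differentiate:

$$
\Psi'(u)=2\sin\theta\,\big[(-1)^j(t+1)\operatorname{Re}\{W(u)^{-(t+2)}\}-1\big].
$$

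The number $W(u)^{-(t+2)}$ has modulus at least one. Its argument is

$$
(t+2)\arctan\{(2u-1)\tan\theta\}=\pi j(2u-1)+O(\theta+t\theta^3)=\pi j(2u-1)+O(t^{-1/2}),
$$

with absolute constants. If $|\cos(2\pi ju)|\ge1/2$, it follows that $|\Psi'(u)|\ge t\sin\theta\,\{1-O(t^{-1/2})\}$. Since $t\sin\theta\ge2j$, the claim holds for large $t$. ∎

We now prove the theorem.

**Choice of frequency.** Put $J_0=(t\log m)^{1/(s+1)}$. Since $s>1$ and $m\le t$, we have $1\le J_0\le\sqrt t/6$ for $t\ge t_0(s)$. If $m\ge J_0$, let $J$ be an odd integer in $[J_0,3J_0]$. If $m<J_0$, let $J=m$.

The identity $\cos2x=2\cos^2x-1$ shows that some $j\in\{J,2J\}$ has $|\cos(2\pi ju)|\ge1/2$. In both cases, $j\le6\min(J_0,m)\le\sqrt t$.

**The density.** With $\Psi$ from Lemma 5, set

$$
\epsilon=c_1j^{-(s+1)},\qquad p_1=1+\epsilon\Psi',
$$

where $c_1=c_1(s)>0$ is small. Then $\int p_1=1$. For $0\le r\le k$, we have $\|(p_1-1)^{(r)}\|_\infty\le Cc_1j^{r-s}\le Cc_1$. Furthermore,

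$$
|p_1^{(k)}(q)-p_1^{(k)}(q')|\le Cc_1j^{k-s}\min(1,j|q-q'|)\le Cc_1|q-q'|^{s-k}.
$$

Thus $p_1\in\mathcal P$ and $1/2\le p_1\le3/2$ for small $c_1$. The required separation holds because

$$
|p_1(u)-1|\ge c_1j^{-s}\ge c_16^{-s}\max(J_0^{-s},m^{-s}).
$$

**Equality of the distributions.** The distribution function of $p_1$ is $q+\epsilon\Psi(q)$. Apply Lemma 2, in which $x=tz-1/2$, and then Lemma 5. In the first model,

$$
\mathbb P(Y<z)=G_t(z)+H(z),\qquad H(z)=\epsilon\{\sin(2\pi jz)-\kappa\psi(z)\},\qquad z\in\mathcal Z.
$$

Note that $\epsilon\kappa\le2\pi c_1/t$. There are two cases for the sine term.

- If $m<J_0$, then $j\in\{m,2m\}$, so the sine vanishes on $\mathcal Z$.
- If $m\ge J_0$, Lemma 1 gives $\sin(2\pi jz)=\sum_rc_r\psi(rjz)$ on $\mathcal Z$. Neither $r$ nor $j$ is divisible by $4$, so $8\nmid rj$. Since $j^{s+1}\ge t\log m$, we also have $\epsilon\sum_r|c_r|\le Cc_1/t$.

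In either case, $H$ satisfies the hypothesis of Lemma 4 when $c_1$ is small. The resulting $w$ gives the same value of $\mathbb P(Y<z)$ in the second model for every $z\in\mathcal Z$. These values determine the distribution of $Y$. ∎

### A.4 Proof of Theorem 2

**Lower bound.** Let $t$ be the least odd multiple of $m$ with $t\ge\max(T+m,t_0)$. Then $t\lesssim T+m$, and all trial counts in Theorem 1 are at least $T$.

In the second model, draw $t_1,\dots,t_n$ independently from $w$. The sample $(Y_1,\dots,Y_n)$ then has the same distribution in both models. A supremum over fixed trial counts is at least the average over this prior. Hence every estimator has worst-case risk at least

$$
\tfrac12\,\mathbb E\{|\widehat p-p_1(u)|+|\widehat p-1|\}\ge\tfrac12|p_1(u)-1|.
$$

This gives the last two terms.

For the first term, take all $t_i=T$, so that the data are a known randomization of the $Q_i$. Choose a smooth function $\zeta$ supported on $[-1,1]$ with $\int\zeta=0$ and $\zeta(0)=1$. Compare the uniform density with $1+ch^s\zeta((q-u)/h)$, where $h=c'n^{-1/(2s+1)}$. For small $c,c'$, both densities lie in $\mathcal P$ and their $\chi^2$ divergence is at most $1/n$. The two-point method (Tsybakov, 2009, Chapter 2) gives a lower bound of order $h^s$.

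**Upper bound.** Let $h$ be the least multiple of $1/m$ that is at least

$$
h_0=\max\{n^{-1/(2s+1)},T^{-1/(s+1)}\}.
$$

The nodes in (3) are equally spaced and lie in $[u,u+(k+2)h]$, so $|\omega_l|\lesssim1/h$. Taking $P=1$ shows that $\sum_l\omega_l=0$.

The Taylor polynomial of $F$ of degree $k+1$ at $u$ has error $O(|q-u|^{s+1})$. Hence $\sum_l\omega_lF(z_l)=p(u)+O(h^s)$, and Lemma 2 gives

$$
|\mathbb E\check p_h(u)-p(u)|\lesssim h^s+\frac1{h\tilde t}.
$$

The $i$th summand in (3) vanishes unless $z_0<Y_i<z_{k+1}$. By Lemma 2, this event has probability $O(h+1/t_i)$. Therefore

$$
\mathrm{Var}\{\check p_h(u)\}\lesssim\frac1{nh}\Big(1+\frac1{h\tilde t}\Big).
$$

Since $h\ge h_0$ and $\tilde t\ge T$, the risk is $O(h^s)$. The bound follows from $h\le h_0+1/m$.

For the KDE, Lemma 2 implies $\sup_y|\mathbb P(Y_i\le y)-F(y)|\lesssim1/t_i+1/m$. Integration by parts, with $\int|K_h'|\lesssim1/h$, bounds the bias of (1) by a multiple of $h^s+1/(h\tilde t)+1/(hm)$. The same inequality gives $\mathbb P(|Y_i-u|\le h)\lesssim h+1/t_i+1/m$, which bounds the variance as above. If $m\gtrsim T$, the choice $h=h_0$ gives risk $O(h_0^s)$. ∎

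### A.5 Proof of Proposition 1

Let $h$ be the least multiple of $1/m$ that is at least $\max\{n^{-1/(2s+1)},C_0T^{-1/2}\}$, where $C_0$ is a large constant. Use the nodes of (3), and put $I=[u,u+(k+2)h]$. For $t\ge T$, let $B_{l,t}$ be the beta variable that Lemma 2 associates with $z_l$.

The evaluation map $P\mapsto(P(z_l))_l$ from $(\Pi_{k+1},\|\cdot\|_I)$ to $\mathbb R^{k+2}$ has an inverse of bounded norm. By Lemma 3, the map $P\mapsto(\mathbb EP(B_{l,t}))_l$ differs from it by $O(C_0^{-2})$ in operator norm. For large $C_0$, this map also has a bounded inverse. Hence there are weights $|\omega_{l,t}|\lesssim1/h$ such that

$$
\sum_l\omega_{l,t}\,\mathbb EP(B_{l,t})=P'(u)\qquad\text{for }P\in\Pi_{k+1}.
$$

Use the weights $\omega_{l,t_i}$ for unit $i$ in (3). By Lemmas 2 and 3, the bias is at most a multiple of $h^{-1}\max_{l,i}\mathbb E|B_{l,t_i}-u|^{s+1}\lesssim h^s$. The weights of each unit sum to zero, so the variance is $O(1/(nh))$ as in Section A.4. ∎

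### A.6 Proof of Theorem 3

Let $h=\max\{n^{-1/(2s+1)},C_0(\log\log T/T)^{1/2}\}$, where $C_0$ is a large constant, and let $I=[u-h,u+h]$. We may assume that $h$ is small, so that $I\subset(0,1)$ and $T$ is large. Give $\Pi_k$ the norm $\|\cdot\|_I$, and give linear functionals on it the dual norm.

For $z\in[0,1]$, define $D_tf(z)=\mathbb Ef(B)$ with $B\sim\mathrm{Beta}(tz+1,t(1-z)+1)$. As in Lemma 1 of Lee, Baćak and Kennedy (2025), a unit with $t$ trials satisfies

$$
\mathbb P(X=x)=\frac{D_tp(x/t)}{t+1}\le\frac L{t+1}.\tag{7}
$$

Since $\mathbb EB^r=(tz+1)_r/(t+2)_r$, the operator $D_t$ maps $\Pi_k$ into itself. Also $|\mathbb EB-z|\le1/t$. For $t\ge T$, Lemma 3 therefore shows that $D_t$ is invertible on $\Pi_k$, with $\|D_t^{-1}-\mathrm{Id}\|\lesssim1/(h^2t)$.

We will use the following elementary bound, valid for a function $g$ of bounded variation on $I$ and an integer $v\ge1$:

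$$
\Big|\sum_{x:\ x/v\in I}g(x/v)-v\int_Ig\Big|\lesssim\|g\|_I+\mathrm{TV}_I(g).\tag{8}
$$

**Step 1: the correction needed for each trial count.** For $t\ge T$ and $f\in\Pi_k$, put

$$
\Delta_t(f)=(t+1)(D_t^{-1}f)(u)-\sum_{x=0}^tK_h(x/t)f(x/t).
$$

Set $\Delta_t=0$ for $t<T$. The first term is $tf(u)+O(h^{-2}\|f\|_I)$. By (8) and the moment conditions on $K$, the sum is $tf(u)+O(h^{-1}\|f\|_I)$. Thus $\|\Delta_t\|\lesssim h^{-2}$.

**Step 2: distributing it over denominators.** Define $\Gamma_b=\sum_{v\mid b}\mu(b/v)\Delta_v$. Then $\Gamma_b=0$ for $b<T$, and Möbius inversion gives $\sum_{b\mid t}\Gamma_b=\Delta_t$.

Let $\sigma_0(b)$ be the number of divisors of $b$. At most $\min\{b/T,\sigma_0(b)\}$ of them are at least $T$. We use the standard bounds $b/\varphi(b)\lesssim\log\log b$ for $T\le b\le T^2$, and $\sigma_0(b)/\varphi(b)\lesssim b^{-3/4}$ for $b>T^2$. They give

$$
\frac{\|\Gamma_b\|}{\varphi(b)}\lesssim\frac{\log\log T}{h^2T}\lesssim1\qquad\text{for all }b\ge T.\tag{9}
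$$

**Step 3: realizing it on reduced fractions.** Let $\mathcal F_b$ be the set of fractions in $I$ whose denominator in lowest terms is $b$. For $f\in\Pi_k$, inclusion–exclusion and (8) give

$$
\sum_{z\in\mathcal F_b}f(z)^2=\sum_{v\mid b}\mu(b/v)\sum_{x:\ x/v\in I}f(x/v)^2=\varphi(b)\int_If^2+O\big(\sigma_0(b)\|f\|_I^2\big).
$$

Now $\int_If^2\gtrsim h\|f\|_I^2$, while $\sigma_0(b)/\{h\varphi(b)\}\lesssim T^{-1/4}$ for $b\ge T$. For large $T$ and all $b\ge T$, the sum is therefore $\gtrsim h\varphi(b)\|f\|_I^2$.

It follows that there is a unique $g_b\in\Pi_k$ with

$$
\sum_{z\in\mathcal F_b}g_b(z)f(z)=\Gamma_b(f)\qquad\text{for all }f\in\Pi_k.
$$

Taking $f=g_b$ and using (9) gives $\|g_b\|_I\lesssim1/h$. Put $g_b=0$ for $b<T$.

**Step 4: the estimator.** For a rational $z$ with reduced denominator $b$, let

$$
\phi(z)=K_h(z)+g_b(z)\mathbf 1(z\in I).
$$

The estimator is $n^{-1}\sum_i\phi(Z_i)$, which does not involve the $t_i$. The function $\phi$ vanishes outside $I$ and satisfies $|\phi|\lesssim1/h$.

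The points $x/t$ in $I$ form the disjoint union of the sets $\mathcal F_b$ over $b\mid t$. Hence, for all $t\ge T$ and $f\in\Pi_k$,

$$
\frac1{t+1}\sum_{x=0}^t\phi(x/t)f(x/t)=(D_t^{-1}f)(u).\tag{10}
$$

Let $P\in\Pi_k$ be the Taylor polynomial of $p$ at $u$. Since $|p(q)-P(q)|\lesssim|q-u|^s$, Lemma 3 gives $\|D_tp-D_tP\|_I\lesssim h^s$. There are $O(ht)$ points $x/t$ in $I$. Thus (7), together with (10) for $f=D_tP$, gives

$$
\mathbb E\phi(Z_i)=p(u)+O(h^s),\qquad\mathbb E\phi(Z_i)^2\lesssim1/h.
$$

The risk is $O(h^s+(nh)^{-1/2})=O(h^s)$. ∎

### A.7 Proof of Theorem 4

Use the KDE (1) with $h=\max\{n^{-1/(2s+1)},T^{-1/2},m^{-1/(s+1)}\}$. Since $1/m\le h$,

$$
|K_h(Y_i)-K_h(Z_i)|\lesssim\frac1{h^2m}\mathbf 1(|Z_i-u|\le2h).
$$

By (7), the event on the right has probability $O(h)$. Rounding therefore contributes bias $O(1/(hm))=O(h^s)$. Since $K_h(Y_i)$ vanishes outside this event, the variance is $O(1/(nh))$.

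Next, $|p(q)-p(z)-p'(z)(q-z)|\le L|q-z|^{\bar s}$. Lemma 3 thus gives $D_tp=p+O(t^{-\bar s/2})$ uniformly on $[0,1]$. With $P$ the Taylor polynomial of $p$ at $u$, (7) shows that a unit with $t\ge T$ trials has

$$
\mathbb EK_h(Z)=\frac1{t+1}\sum_{x=0}^t(K_hP)(x/t)+O(h^s+T^{-\bar s/2}).
$$

The error bound for the trapezoidal rule gives

$$
\frac1t\sum_{x=0}^t(K_hP)(x/t)=\int K_hP+O\Big(t^{-2}\int|(K_hP)''|\Big)=p(u)+O\big((ht)^{-2}\big).
$$

Here $(ht)^{-2}\le1/T$, and replacing $t$ by $t+1$ in the denominator costs $O(1/T)$. This proves (5).

For the two-sided statement, the upper bound is Theorem 2 when $m\le T$. When $m>T$ it follows from (5), because $T^{-\bar s/2}$ equals $T^{-s/2}$ if $s\le2$, and is at most $m^{-s/(s+1)}$ if $s>2$ and $m\le T^{1+1/s}$.

Theorem 2 gives the lower bound for every term of $\rho$ except $T^{-s/2}$. If $s\le2$, that term follows from (4), since $(\log n)^{s/2}\le\log n$ for $n\ge3$. If $s>2$ and $m\le T^{1+1/s}$, it is at most a multiple of $(T+m)^{-s/(s+1)}$. ∎

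### A.8 Proof of Corollary 1

For the lower bound, let $p_0$ be uniform and give every unit in that group $T$ trials. Every $\gamma$-smooth density $p_1$ belongs to $\mathcal P$, and $p_1-1$ is $\gamma$-smooth. Estimating $\tau(u)$ is then the same as estimating $p_1(u)$. Apply the lower bound of Theorem 2 with $\gamma$ in place of $s$.

For the upper bound, compute (3) in each group, with the nodes and bandwidth chosen for smoothness $\gamma$, and subtract. Let $F_0,F_1$ be the two distribution functions. Since $\tau$ is $\gamma$-smooth,

$$
\sum_l\omega_l(F_1-F_0)(z_l)=\tau(u)+O(h^\gamma).
$$

Lemma 2 applies to each group separately. As in Section A.4, the remaining bias is $O(1/(hT))$ and the variance is $O(1/(nh))$. The choice of $h$ completes the proof. ∎
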